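# Difference-in-Differences with Sample Selection at Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming bounds for difference-in-differences (DiD) with sample selection are built from the outcome change between the baseline and the last wave $T$. If the outcome contains a random walk, they widen like $\sqrt T$, even when attrition ended long before. We ask whether this loss is unavoidable. We consider absorbing attrition, with parallel trends for the always-observed and ignorability of treatment in potential selection. We add that counterfactual exit may depend on past and current outcomes but not on future ones, and derive the sharp bounds with and without monotone selection.

Our main result assumes random-walk shocks with a finite third moment, and long-run retention rates that guarantee an always-observed group. The length of the sharp interval is then $o(\sqrt T)$. It stays bounded over all horizons if and only if leavers' exit dates $t$ have a finite $\sqrt{t\log t}$ moment. Under monotonicity, this equivalence presupposes that treated leavers have that moment. We also give the best possible variance-based bound when units have partial foresight.

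## 1 Introduction

Long-run policy effects are measured on the units that remain in a panel, and treatment often changes who remains. Rathnayake, Negi, Bartalotti and Zhao (2024, henceforth RNBZ) address this by bounding the average treatment effect on the treated (ATT) for the always-observed group, denoted OOO. For the effect at wave $T$, their Appendix C applies the trimming procedure of Lee (2009) to $Y_T-Y_0$. We call the result the *two-period bounds*. Outcomes such as earnings accumulate shocks, so these bounds keep widening after the last unit has left. This paper asks when long-run effects can be protected from that loss.

We first show what it takes to reach the two-period bounds. The units that would have left in the first wave must be certain to end in one tail of the outcome distribution at wave $T$. Their exit has to predict shocks that have not yet occurred. We exclude this by a no-foresight assumption, which still lets exit depend on the current outcome.

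Our first contribution is the sharp identified set under no foresight, absorbing attrition and the assumptions of RNBZ. Each wave adds one restriction on the OOO distribution, involving the observed retention curves. Under a monotone Markov condition, which covers Gaussian outcome histories, the bounds are computed by trimming one wave at a time.

The second contribution drops no foresight. Given limits on how much of the variance of $Y_T-Y_0$ is predictable at each wave, we bound the bias of the complete-case DiD in closed form. The bound is the best possible given these limits and the retention curves.

The third and main contribution is an exact criterion for long horizons. Let the outcome be a deterministic trend, plus a random walk whose shocks have a finite third moment, plus a term bounded in mean absolute value. Let long-run retention guarantee an OOO group. Under no foresight, the sharp interval has length $o(\sqrt T)$. Without monotonicity, its length is bounded in $T$ if and only if
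$$\sum_t \mathbb P[\text{exit at wave }t\mid D=d]\,\sqrt{t\log t}<\infty\qquad\text{for both treatment groups } d.$$
With monotonicity the same is true provided the treated group's sum is finite. The criterion does not involve the shock distribution, and the third moment cannot be replaced by a moment of lower order.

This paper belongs to the literature on trimming bounds (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Lee, 2009). Shin (2024) and Viviens (2026) also adapt them to panels. Semenova (2025) uses baseline covariates, and Kurisu, Okamoto and Otsu (2026) treat object-valued outcomes. Yang and Small (2016) and Yang and Ding (2018) use survival times to sharpen bounds on survivor effects, and Ohnishi (2026) studies bounds under latent sequential ignorability. To our knowledge, the growth of trimming bounds with the horizon has not been characterized before.

Several ingredients come from elsewhere. No foresight is a principal-strata version of the non-future dependence of Kenward, Molenberghs and Thijs (2003). The resulting optimization is a distribution-constrained stopping problem. Its duality and barrier solutions are known for Brownian motion (Beiglböck et al., 2018; see also Bayraktar and Miller, 2019). The trimming thresholds solve a discrete inverse first-passage problem (Ekström and Janson, 2016), and the ordering argument behind them is of the kind used by De Masi et al. (2019). Combining Cauchy–Schwarz with a concave majorant is due to Moriguti (1953).

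Section 2 sets out the framework and Section 3 examines the two-period bounds. Section 4 gives the identification results, and Section 5 studies long horizons. Section 6 covers estimation and Section 7 concludes. Proofs are in the appendix.

## 2 Model Framework

There are waves $t=0,\dots,T$, and units with $D=1$ are treated from wave 1. Let $Y_t^*(d)$ and $S_t(d)$ be the potential outcomes and selection indicators. We observe $S_t=S_t(D)$, and we observe $Y_t=Y_t^*(D)$ when $S_t=1$. All probabilities are conditional on $S_0=1$.

Let $Z$ collect pre-treatment data, including $Y_0$, and write
$$H_t=(Z,Y_1,\dots,Y_t),\qquad \Delta Y=Y_T-Y_0,\qquad r_{dt}=\mathbb P[S_t=1\mid D=d].$$
Set $\mathcal F_t=\sigma(H_t)$ for $t\ge1$, and let $\mathcal F_0$ be trivial. The OOO group is $\{S_T(0)=S_T(1)=1\}$, and the target is
$$\tau_{OOO}=\mathbb E[Y_T^*(1)-Y_T^*(0)\mid D=1,OOO].$$
Units with $S_T=1$ are *completers*. We write $\mathbb P_d$ and $\mathbb E_d$ for probability and expectation among the completers of group $d$, and assume $\mathbb E_d|\Delta Y|<\infty$.

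**Assumption 1 (No anticipation and absorbing attrition).** $Y_0^*(0)=Y_0^*(1)$, and $1=S_0(d)\ge S_1(d)\ge\dots\ge S_T(d)$ for $d=0,1$.

If units can return, one may let $S_t(d)$ indicate observation in every wave through $t$.

**Assumption 2 (Parallel trends for OOO).** $\mathbb E[Y_T^*(0)-Y_0^*(0)\mid D=d,OOO]$ does not depend on $d$.

**Assumption 3 (Monotone selection).** $S_t(1)\ge S_t(0)$ for all $t$.

**Assumption 4 (Ignorability of treatment in potential selection).** For all $t$: (a) $\mathbb P[S_t(0)=1\mid D=1]=r_{0t}$; (b) $\mathbb P[S_t(1)=1\mid D=0]=r_{1t}$.

Apart from absorbing attrition, these are the assumptions of RNBZ. Like them, we consider two cases.

- **Case I (without monotonicity):** Assumptions 4(a) and 4(b) hold, and $r_{0T}+r_{1T}>1$.
- **Case II (with monotonicity):** Assumptions 3 and 4(a) hold, and $r_{0T}>0$.

For a unit in group $d$, let $L_t=S_t(1-d)$ be its counterfactual selection status. Assumptions 1 and 2 give
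$$\tau_{OOO}=\mathbb E_1[\Delta Y\mid L_T=1]-\mathbb E_0[\Delta Y\mid L_T=1].\tag{1}$$
The complete-case DiD is $\tau_{\rm DiDs}=\mathbb E_1[\Delta Y]-\mathbb E_0[\Delta Y]$.

**Assumption 5 (No foresight).** For each $d$ and $t$, $\mathbb P_d[L_t=1\mid\mathcal F_T]$ is $\mathcal F_t$-measurable.

Given a completer's history through wave $t$, later outcomes say nothing more about whether the unit would have left by $t$ in the other treatment state.

For an example, take the informative dropout model of Diggle and Kenward (1994) with unrestricted retention probabilities $h_t$:
$$S_t(d)=S_{t-1}(d)\,\mathbf 1\{U_t\le h_t(d,Z,Y_1^*(0),\dots,Y_t^*(0))\}.$$
Let the $U_t$ be i.i.d. uniform and independent of $D$, $Z$ and the outcomes. Let treatment effects depend only on $t$ and $Z$. Then, for any outcome process,
$$\mathbb P_d[L_t=1\mid\mathcal F_T]=\prod_{s\le t}\frac{\min\{h_s(0,\cdot),h_s(1,\cdot)\}}{h_s(d,\cdot)},$$
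so Assumption 5 holds. It can fail when exit responds to private information about the future. Section 4.3 allows for this.

## 3 What do the two-period bounds require of those who leave?

Fix a group and drop $d$. The *schedule* of $L$ is $p=(p_0,\dots,p_T)$, where $p_t=\mathbb P[L_t=1]$ among completers. Let $w$ be the density of $H_T$ in the OOO group relative to all completers, so that $\mathbb E[\Delta Y\mid L_T=1]=\mathbb E[w\Delta Y]$.

The two-period bounds use only the restriction $w\le1/p_T$. To describe the others, let $w^{(t)}$ be the almost surely smallest $\mathcal F_t$-measurable variable with $w^{(t)}\ge w$.

**Lemma 1.** Fix the law of $H_T$ and a schedule $1=p_0\ge\dots\ge p_T>0$.

(a) An $\mathcal F_T$-measurable $w\ge0$ with $\mathbb E[w]=1$ is the OOO density for some absorbing $L$ with schedule $p$ satisfying Assumption 5 if and only if
$$\mathbb E[w^{(t)}]\le p_t/p_T\qquad\text{for }t=0,\dots,T-1.\tag{2}$$
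Denote the set of these densities by $\mathcal W(p)$.

(b) Let $p_T<1$, and let $\Delta Y$ be continuously distributed with $\mathbb P[\Delta Y>q]=p_T$. The two-period bound $\mathbb E[\Delta Y\mid\Delta Y>q]$ is attained in $\mathcal W(p)$ if and only if
$$\mathbb P\big(\mathbb P[\Delta Y>q\mid\mathcal F_t]=0\big)\ge1-p_t\quad\text{for every }t.$$

The inequality in (2) for $t=0$ is the usual trimming restriction. Part (b) requires a share $1-p_t$ of completers to be already certain, at wave $t$, to finish below $q$. If future shocks have full support and $p_{T-1}<1$, this is impossible.

## 4 Identification of ATT for OOO

### 4.1 Identification with and without Monotonicity

The schedule is not identified, but there is a least favorable one:
$$\text{Case I: }\ p_{dt}=\frac{r_{1-d,t}+r_{dT}-1}{r_{dT}};\qquad\text{Case II: }\ p_{1t}=\min\Big\{1,\frac{r_{0t}}{r_{1T}}\Big\},\quad p_{0t}=1.\tag{3}$$
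The final values $p_{dT}$ are the mixing proportions of RNBZ. Both groups are trimmed in Case I, and only the treated group in Case II. Define
$$LB_d=\min_{w\in\mathcal W(p_d)}\mathbb E_d[w\Delta Y],\qquad UB_d=\max_{w\in\mathcal W(p_d)}\mathbb E_d[w\Delta Y].$$

**Theorem 1 (Bounds for $\tau_{OOO}$).** Under Assumptions 1, 2 and 5, in either case, the sharp identified set for $\tau_{OOO}$ is
$$[LB_1-UB_0,\ UB_1-LB_0].$$
Moreover,
$$UB_d=\frac1{p_{dT}}\inf_{\lambda\in\mathbb R^T}\Big\{\sum_{t=1}^T\lambda_tp_{dt}+\mathbb E_d[V_1]\Big\},\tag{4}$$
where $V_T=(\Delta Y-\lambda_T)_+$ and $V_t=(\mathbb E_d[V_{t+1}\mid\mathcal F_t]-\lambda_t)_+$. Applying (4) to $-\Delta Y$ gives $-LB_d$.

For $T=1$, equation (4) is the formula of Rockafellar and Uryasev (2000) for a trimmed mean.

**Remark 1.** Since $w\equiv1$ satisfies (2), the interval contains $\tau_{\rm DiDs}$, and Assumption 5 adds no testable restriction.

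**Remark 2.** The proof also applies with $\mathcal F_t=\sigma(H_{\min\{t+j,T\}})$ for $t\ge1$, which permits $j$ waves of foresight. For $j\ge T-1$, Assumption 5 is vacuous and the theorem returns the two-period bounds. Some restriction beyond Assumptions 1–4 is therefore needed to improve on them.

### 4.2 Sequential Trimming

**Theorem 2 (Trimming one wave at a time).** Fix a group. Suppose that among its completers there are continuously distributed, $\mathcal F_t$-measurable indices $I_t$, with $I_T=\Delta Y$. Suppose also that $\mathbb P[I_t>x\mid\mathcal F_{t-1}]$ is a nondecreasing function of $I_{t-1}$ for all $x$ and $t\ge2$. Choose $q_t\in[-\infty,\infty)$ successively so that
$$\mathbb P[I_1>q_1,\dots,I_t>q_t]=p_t.$$
Then $UB=\mathbb E[\Delta Y\mid I_1>q_1,\dots,I_T>q_T]$. Trimming the upper tails in the same way gives $LB$.

At wave $t$, one removes a share $p_{t-1}-p_t$ of the completers, taking the remaining units with the lowest current index. For a random walk, $I_t=Y_t-Y_0$. For a Gaussian history, $I_t=\mathbb E[\Delta Y\mid\mathcal F_t]$ qualifies if $I_1$ is not constant, because its increments are independent of the past.

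**Corollary 1.** Let $H_T$ be Gaussian among completers. Let $R_t$ be the correlation between $\Delta Y$ and $\mathbb E[\Delta Y\mid\mathcal F_t]$, with $R_1>0$. Let $\rho$ be the ratio of $UB-LB$ to its two-period counterpart.

(a) If $p_s=p_T<1$, then $\rho\le R_s$, with equality if also $p_{s-1}=1$.

(b) If $p_{t-1}-p_t=\varepsilon f_t$ for fixed probabilities $f_1,\dots,f_T$, then $\rho\to\sum_tf_tR_t$ as $\varepsilon\to0$.

For a Gaussian random walk, $R_t=\sqrt{t/T}$. With nine waves and all counterfactual exits in the first, the sharp interval is one third as long as the two-period interval.

### 4.3 Generalization with Foresight

We now drop Assumption 5. Let $\mathcal G_t=\sigma(H_t,L_1,\dots,L_t)$ for $t\ge1$, with $\mathcal G_0$ trivial. In each group, suppose only that
$$\operatorname{Var}(\mathbb E[\Delta Y\mid\mathcal G_t])\le v_t,\qquad 0=v_0<v_1<\dots<v_T=\operatorname{Var}(\Delta Y)<\infty\tag{5}$$
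among completers. This holds if the unit's information at wave $t$, private or not, includes $\mathcal G_t$ and explains at most a share $v_t/v_T$ of the variance.

Let $k_t$ be the value at $v_t$ of the least concave majorant of the points $(v_s,1/p_s)$, $s=0,\dots,T$, with $p$ from (3). Define, for each group,
$$B=\sum_{t=1}^T\sqrt{(v_t-v_{t-1})(k_t-k_{t-1})}.$$

**Theorem 3 (Bound under partial foresight).** Under Assumptions 1 and 2 and condition (5), in either case,
$$|\tau_{OOO}-\tau_{\rm DiDs}|\le B_1+B_0.$$
For any retention curves compatible with the case and any sequences $v$ as in (5), some data-generating process attains equality. It can be chosen to satisfy Assumption 5.

In Case II, $B_0=0$. By Cauchy–Schwarz, $B\le\sqrt{v_T(1/p_T-1)}$, which is the classical variance bound for the mean of a subgroup. The inequality is strict exactly when
$$\frac{1/p_t-1}{1/p_T-1}>\frac{v_t}{v_T}\quad\text{for some }t.$$
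Thus timing improves the variance bound precisely when attrition runs ahead of information.

## 5 Identification at Long Horizons

We now let the panel continue indefinitely.

**Assumption 6 (Permanent and transitory components).** In each trimmed group, conditional on $D=d$,
$$Y_t^*(d)-Y_0=\mu_t+X_t+\eta_t,\qquad X_t=\xi_1+\dots+\xi_t,$$
where $\mu_t$ is nonrandom and $\sup_t\mathbb E|\eta_t|<\infty$. The shock $\xi_t$ is a function of $Z$ and $(Y_s^*(d))_{s\le t}$, and is independent of $(Z,(Y_s^*(d),S_s(d))_{s<t})$. The shocks have a common law with mean zero, variance $\sigma^2>0$ and $\mathbb E|\xi_1|^3<\infty$.

By the decomposition of Beveridge and Nelson (1981), this covers ARIMA outcomes with one unit root whose innovations meet these conditions. Observed attrition may depend on past and current shocks, so completers need not follow a random walk.

Let $\ell_T$ be the length of the interval in Theorem 1, computed from waves $0,\dots,T$. Put $\pi_{dt}=r_{d,t-1}-r_{dt}$, $r_{d\infty}=\lim_tr_{dt}$, and
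$$M_{dT}=\sum_{t\le T}\pi_{dt}\sqrt{t\log t},\qquad M_T=M_{0T}+M_{1T}.$$
The constants $c,C>0$ below do not depend on $T$.

**Theorem 4 (Length of the bounds at long horizons).** Let Assumption 6 hold. Suppose $1<r_{0\infty}+r_{1\infty}<2$ in Case I, and $0<r_{0\infty}<r_{1\infty}$ in Case II.

(a) The two-period interval has length of exact order $\sqrt T$, whereas $\ell_T=o(\sqrt T)$.

(b) $\ell_T\le C(1+M_T)$.

For (c) and (d), assume also in Case II that $M_{1\infty}<\infty$.

(c) If $r_{dt}-r_{d\infty}=O(t^{-\beta})$ for both groups and some $\beta>0$, then $\ell_T\ge cM_T-C$.

(d) $\sup_T\ell_T<\infty$ if and only if $M_\infty<\infty$.

(e) Parts (b) and (d) fail if the third moment in Assumption 6 is replaced by a moment of any order in $[2,3)$.

For example, suppose there is no treated attrition and $\pi_{0t}\asymp t^{-1-\beta}$. Then $\ell_T$ is of order $T^{1/2-\beta}\sqrt{\log T}$ for $0<\beta<1/2$, of order $(\log T)^{3/2}$ for $\beta=1/2$, and bounded for $\beta>1/2$. The two-period interval grows like $\sqrt T$ in all three cases.

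The factor $\sqrt t$ is the size of the shocks accumulated by the exit date. The logarithm appears because late leavers are rare, and so can be drawn from far in the tail of those who remain.

**Remark 3.** The corresponding bound on the actual bias needs less than Assumption 5. Keep Assumptions 1 and 2 and the conditions of part (b). Suppose $\xi_t$ is independent of the joint past of the outcome and of both potential selection indicators. Then $|\tau_{OOO}-\tau_{\rm DiDs}|\le C(1+M_T)$, with no further restriction on how exit relates to $\eta$.

## 6 Estimation and Inference

Suppose the indices in Theorem 2 are known functions of the history. Estimate (3) from the sample retention rates. At wave $t$, drop the remaining completers with the lowest index until a share $\hat p_t$ is left, up to rounding. The mean of $\Delta Y$ among those left estimates $UB$. The estimator of $LB$ is symmetric.

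**Proposition 1.** Fix $T$, take an i.i.d. sample of size $n$, and suppose $\mathbb E_d[\Delta Y^2]<\infty$. In each trimmed group, let the conditions of Theorem 2 hold. Let $(I_1,\dots,I_T)$ have a positive continuous density bounded by $C\prod_t(1+|x_t|)^{-4}$. In Case II, let $r_{0t}\ne r_{1T}$ for $1\le t\le T$. Then the estimated endpoints are $\sqrt n$-consistent and jointly asymptotically normal.

This result is pointwise. If the Markov condition fails, sequential trimming gives inner bounds, and the sharp bounds must be obtained from (4).

## 7 Conclusion

The two-period bounds allow early leavers to be selected on all later shocks. Once this is ruled out, exit dates and intermediate outcomes carry identifying information. Under the conditions of Theorem 4, whether the bounds stay of bounded length is decided by one moment of the observed exit dates. No foresight is a substantive and untestable assumption, and Theorem 3 bounds the bias when it is relaxed.

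## References

Bayraktar, E. and C. W. Miller (2019). Distribution-constrained optimal stopping. *Mathematical Finance* 29.

Beiglböck, M., M. Eder, C. Elgert and U. Schmock (2018). Geometry of distribution-constrained optimal stopping problems. *Probability Theory and Related Fields* 172.

Beveridge, S. and C. R. Nelson (1981). A new approach to decomposition of economic time series into permanent and transitory components. *Journal of Monetary Economics* 7.

De Masi, A., P. A. Ferrari, E. Presutti and N. Soprano-Loto (2019). Hydrodynamics of the N-BBM process. In *Stochastic Dynamics Out of Equilibrium*, Springer.

Diggle, P. and M. G. Kenward (1994). Informative drop-out in longitudinal data analysis. *Applied Statistics* 43.

Ekström, E. and S. Janson (2016). The inverse first-passage problem and optimal stopping. *Annals of Applied Probability* 26.

Etemadi, N. (1985). On some classical results in probability theory. *Sankhyā A* 47.

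Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Kenward, M. G., G. Molenberghs and H. Thijs (2003). Pattern-mixture models with proper time dependence. *Biometrika* 90.

Kurisu, D., Y. Okamoto and T. Otsu (2026). Lee bounds for random objects. arXiv:2601.09453.

Lee, D. S. (2009). Training, wages, and sample selection. *Review of Economic Studies* 76.

Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Annals of Mathematical Statistics* 24.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* 7.

Ohnishi, Y. (2026). Sharp bounds for population and principal effects under latent sequential ignorability. arXiv:2610.14330.

Rathnayake, G., A. Negi, O. Bartalotti and X. Zhao (2024). Difference-in-differences with sample selection. arXiv:2411.09221, revised version.

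Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

Semenova, V. (2025). Generalized Lee bounds. *Journal of Econometrics*.

Shin, S. (2024). Difference-in-differences design with outcomes missing not at random. arXiv:2411.18772.

Viviens, J. (2026). Estimating the intensive margin effect in panel data settings. arXiv:2502.08614.

Yang, F. and P. Ding (2018). Using survival information in truncation by death problems without the monotonicity assumption. *Biometrics* 74.

Yang, F. and D. S. Small (2016). Using post-outcome measurement information in censoring-by-death problems. *Journal of the Royal Statistical Society B* 78.

Zhang, J. L. and D. B. Rubin (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28.

## Appendix A: Proofs of Results

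### A.1 Proof of Lemma 1

(a) Let $\mathcal A$ be the set of adapted sequences $1=A_0\ge\dots\ge A_T\ge0$, and $\mathcal A(p)$ the subset with $\mathbb E[A_t]=p_t$. Under Assumption 5, $A_t=\mathbb P[L_t=1\mid\mathcal F_T]$ belongs to $\mathcal A(p)$, and $w=A_T/p_T$ by Bayes' rule. Conversely, every $A\in\mathcal A(p)$ arises from $L_t=\mathbf 1\{U\le A_t\}$ with $U$ an independent uniform. It remains to show that (2) describes $\{A_T/p_T:A\in\mathcal A(p)\}$.

If $w=A_T/p_T$, then $w^{(t)}\le A_t/p_T$, which gives (2).

Now let (2) hold. The sequence $w^{(t)}$ is nonincreasing, and $A_0=1\ge p_Tw^{(0)}$. Given $A_{t-1}\ge p_Tw^{(t-1)}$ with mean $p_{t-1}$, set
$$A_t=\theta_tA_{t-1}+(1-\theta_t)p_Tw^{(t)}.$$
Since $p_T\mathbb E[w^{(t)}]\le p_t\le p_{t-1}$, some $\theta_t\in[0,1]$ gives $\mathbb E[A_t]=p_t$. Also $A_{t-1}\ge A_t\ge p_Tw^{(t)}$. At $t=T$ take $\theta_T=0$, so that $A_T=p_Tw$.

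(b) Let $w^*=\mathbf 1\{\Delta Y>q\}/p_T$. For any density $w\le1/p_T$, the variable $(w^*-w)(\Delta Y-q)$ is nonnegative. Its mean is zero only if $w=w^*$ almost surely. Hence the bound is attained if and only if $w^*$ satisfies (2). Finally, $(w^*)^{(t)}=\mathbf 1\{\mathbb P[\Delta Y>q\mid\mathcal F_t]>0\}/p_T$. ∎

### A.2 Proof of Theorem 1

*Validity.* Let $p'_d$ be the true schedule. We claim that $p'_{dT}>0$ and
$$p'_{dt}/p'_{dT}\le p_{dt}/p_{dT}\quad\text{for all }t.\tag{A.1}$$
Put $j_t=\mathbb P[L_t=1,S_T=1\mid D=d]=r_{dT}p'_{dt}$.

In Case I, Assumption 4 gives $j_T\ge r_{0T}+r_{1T}-1$ and $j_t-j_T\le r_{1-d,t}-r_{1-d,T}$. Dividing gives (A.1). In Case II, the treated have $j_T=r_{0T}$ and $j_t\le\min\{r_{0t},r_{1T}\}$, while control completers have $L\equiv1$. So (A.1) holds again.

By (2), $\mathcal W(p'_d)\subseteq\mathcal W(p_d)$. Validity follows from (1).

*Attainment and formula (4).* The set $\mathcal A$ is convex and weak-* compact in $(L^\infty)^T$. Its image under $A\mapsto(\mathbb E A_1,\dots,\mathbb E A_T,\mathbb E[A_T\Delta Y])$ is therefore compact and convex. It follows that $\{\mathbb E[w\Delta Y]:w\in\mathcal W(p)\}$ is a closed interval. It also follows that $\psi(p)=\max_{\mathcal A(p)}\mathbb E[A_T\Delta Y]$, set to $-\infty$ when $\mathcal A(p)$ is empty, is concave and upper semicontinuous.

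For $A\in\mathcal A$ we have $\mathbb E[A_T(\Delta Y-\lambda_T)]\le\mathbb E[A_{T-1}V_T]$, and for $1\le t<T$,
$$\mathbb E[A_t(V_{t+1}-\lambda_t)]=\mathbb E\big[A_t(\mathbb E[V_{t+1}\mid\mathcal F_t]-\lambda_t)\big]\le\mathbb E[A_{t-1}V_t].$$
Adding these gives $\mathbb E[A_T\Delta Y]-\sum_t\lambda_t\mathbb E[A_t]\le\mathbb E[V_1]$, with equality for $A_t=A_{t-1}\mathbf 1\{V_t>0\}$. Thus $\sup_p\{\psi(p)-\sum_t\lambda_tp_t\}=\mathbb E[V_1]$, and the Fenchel–Moreau theorem yields (4).

*Sharpness.* Take any $w_d\in\mathcal W(p_d)$, and generate $L$ for completers as in Lemma 1.

In Case I, set $L\equiv1$ for non-completers. Then $\mathbb P[L_t=1\mid D=d]=r_{dT}p_{dt}+1-r_{dT}=r_{1-d,t}$, as required.

In Case II, the assumptions imply $r_{0t}\le r_{1t}$. Let $\tilde S_t(d)=\mathbf 1\{U\le r_{dt}\}$ with $U$ uniform. For non-completers, draw $L$ from the law of $\tilde S(1-d)$ given that $\tilde S(d)$ equals the observed selection path. For completers this conditional law has schedule $p_d$, which $L$ already matches. So $(S(0),S(1))$ has the law of $(\tilde S(0),\tilde S(1))$ in each group, and Assumptions 3 and 4(a) hold.

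Finally, set $Y_T^*(0)=Y_0+\mathbb E_0[w_0\Delta Y]$ for the treated, and all other unobserved post-treatment outcomes to zero. The observed law is unchanged, Assumptions 1, 2 and 5 hold, and $\tau_{OOO}=\mathbb E_1[w_1\Delta Y]-\mathbb E_0[w_0\Delta Y]$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The sequence $A_t^*=\mathbf 1\{I_s>q_s\text{ for all }s\le t\}$ lies in $\mathcal A(p)$. We show by induction that every $A\in\mathcal A(p)$ satisfies
$$\mathbb E[A_t\mathbf 1\{I_t>x\}]\le\mathbb E[A_t^*\mathbf 1\{I_t>x\}]\quad\text{for all }x.$$
Both measures have mass $p_t$, so this inequality extends from indicators to integrable nondecreasing functions of $I_t$. The induction step is
$$\begin{aligned}\mathbb E[A_t\mathbf 1\{I_t>x\}]&\le\min\{p_t,\mathbb E[A_{t-1}\mathbf 1\{I_t>x\}]\}\\&\le\min\{p_t,\mathbb E[A^*_{t-1}\mathbf 1\{I_t>x\}]\}=\mathbb E[A_t^*\mathbf 1\{I_t>x\}].\end{aligned}$$
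The second inequality is trivial for $t=1$. For $t\ge2$ it is the induction hypothesis applied to $\mathbb P[I_t>x\mid\mathcal F_{t-1}]$. Taking $t=T$ proves the claim for $UB$. The indices $-I_t$ give $LB$. ∎

For the corollary, normalize $\Delta Y$ to mean zero and variance one, so that $I_t\sim N(0,R_t^2)$. By symmetry it suffices to compare upper bounds. The two-period bound is $\phi(\Phi^{-1}(p_T))/p_T$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

(a) If $p_s=p_T$, then (2) forces $w=w^{(s)}$. Hence $\mathbb E[w\Delta Y]=\mathbb E[wI_s]\le R_s\phi(\Phi^{-1}(p_T))/p_T$. If $p_{s-1}=1$, trimming on $I_s$ attains this value.

(b) Since $I$ is a centered martingale, $p_TUB=-\sum_t\mathbb E[(A^*_{t-1}-A_t^*)I_t]$. The $t$-th term is at most $R_t\phi(\Phi^{-1}(\varepsilon f_t))$. For $\varepsilon<1/2$ it is at least $R_t\varepsilon f_t|\Phi^{-1}(\varepsilon)|$, because $\mathbb P[I_t\le q_t]\le1-p_t\le\varepsilon$. The claim follows from $\phi(\Phi^{-1}(\varepsilon f))\sim\varepsilon f|\Phi^{-1}(\varepsilon)|$ for fixed $f>0$. ∎

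### A.4 Proof of Theorem 3

Fix a group with true schedule $p'$, and write $\nabla a_t=a_t-a_{t-1}$. Define the martingales $m_t=\mathbb E[\Delta Y\mid\mathcal G_t]$ and $u_t=\mathbb E[L_T\mid\mathcal G_t]/p'_T$. Put $v'_t=\operatorname{Var}(m_t)$ and $z_t=\mathbb E[u_t^2]$.

We have $z_T=1/p'_T$. Since $u_t$ has mean one and vanishes on $\{L_t=0\}$, Cauchy–Schwarz gives $z_t\ge1/p'_t$. Inequality (A.1), whose proof did not use Assumption 5, then yields
$$z_T-z_t\le\frac1{p'_T}\Big(1-\frac{p'_T}{p'_t}\Big)\le\frac1{p_T}-\frac1{p_t}.\tag{A.2}$$

The slopes $\gamma_t=\nabla k_t/\nabla v_t$ are nonnegative and nonincreasing. Put $\kappa_t=(\gamma_t+\epsilon)^{-1/2}$ for $\epsilon>0$. By orthogonality of martingale increments,
$$\big|\mathbb E[\Delta Y\mid L_T=1]-\mathbb E[\Delta Y]\big|=\Big|\sum_t\mathbb E[\nabla u_t\nabla m_t]\Big|\le\frac12\sum_t\Big(\kappa_t\nabla z_t+\frac{\nabla v'_t}{\kappa_t}\Big).$$
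Summation by parts gives
$$\sum_t\kappa_t\nabla z_t=\kappa_1(z_T-z_0)+\sum_{t=1}^{T-1}(\kappa_{t+1}-\kappa_t)(z_T-z_t).$$
We have $k_t=1/p_t$ at $t=0$, at $t=T$, and wherever $\kappa_{t+1}>\kappa_t$. So (A.2) bounds this sum by $\sum_t\kappa_t\nabla k_t$. Likewise $\sum_t\nabla v'_t/\kappa_t\le\sum_t\nabla v_t/\kappa_t$, because $v'_t\le v_t$ and $1/\kappa_t$ is nonincreasing. Letting $\epsilon\to0$ bounds the gap by $B$, and (1) gives the inequality.

For attainment, let $J$ be a random date with $\mathbb P[J>t]=1/k_t$ for $t\le T$. Then $u_t=k_t\mathbf 1\{J>t\}$ is a martingale with $\mathbb E[(\nabla u_t)^2]=\nabla k_t$. Among completers, set $Z=Y_0=0$. Let $\nabla Y_t=\nabla u_t/\sqrt{\gamma_t}$ if $\gamma_t>0$, and let it be an independent $N(0,\nabla v_t)$ variable otherwise.

Then $Y$ is a martingale with variances $v_t$, and $u_t$ is $\mathcal F_t$-measurable. The density $w=u_T$ satisfies $w^{(t)}\le\mathbf 1\{J>t\}/p_T$, and the right side has mean $1/(k_tp_T)\le p_t/p_T$. So $w\in\mathcal W(p)$, and $\mathbb E[w\Delta Y]=B$.

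Use this construction for the treated and its negative for the controls, and complete the model as in A.2. Assumption 5 gives $\mathbb E[\Delta Y\mid\mathcal G_t]=\mathbb E[\Delta Y\mid\mathcal F_t]$, so (5) holds. ∎

### A.5 Proof of Theorem 4

Write $X_t^*=\max_{s\le t}|X_s|$.

**Lemma A.1.** Let the $\xi_t$ be i.i.d. and centered, with a finite third moment. There is a constant $C$, depending only on their law, such that every random date $J\in\{1,2,\dots,\infty\}$ satisfies
$$\mathbb E[X_J^*;J<\infty]\le C\big(1+\mathbb E[\sqrt{J\log J};J<\infty]\big).$$

*Proof.* We use two inequalities for partial sums $\Sigma_t$ of independent centered variables $\zeta_i$. The first is due to Etemadi (1985):
$$\mathbb P[\max_{t\le n}|\Sigma_t|\ge3x]\le3\max_{t\le n}\mathbb P[|\Sigma_t|\ge x].$$
The second is the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8), with absolute constants:
$$\mathbb P[|\Sigma_n|\ge x]\le Cx^{-4}\sum_i\mathbb E\zeta_i^4+2\exp\Big(-cx^2\Big/\sum_i\mathbb E\zeta_i^2\Big).$$

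Let $n$ range over $2,4,8,\dots$, and put $b_n=K\sqrt{n\log n}$. If $n/2<J\le n$, then
$$X_J^*\le2K\sqrt{J\log J}+(X_n^*-b_n)_+.$$
The event $J=1$ contributes at most $\mathbb E|\xi_1|$. It therefore suffices to show that $\sum_n\mathbb E(X_n^*-b_n)_+<\infty$ for large $K$.

Split each shock into the centered versions of $\xi\mathbf 1\{|\xi|\le\sqrt n\}$ and $\xi\mathbf 1\{|\xi|>\sqrt n\}$. Bound the second part in $L^1$. Apply both inequalities to the first part, and integrate over $x\ge b_n$. For large $K$ this gives
$$\mathbb E(X_n^*-b_n)_+\le2n\,\mathbb E[|\xi|;|\xi|>\sqrt n]+Cn^{-1/2}\,\mathbb E[\xi^4;|\xi|\le\sqrt n]+Cn^{-1/2}.$$
Over dyadic $n$ we have $\sum_{n<\xi^2}n|\xi|\le2|\xi|^3$ and $\sum_{n\ge\xi^2}n^{-1/2}\xi^4\le4|\xi|^3$. The series converges. ∎

*Step 1: preliminaries.* Fix a trimmed group $d$. Unsubscripted $\mathbb P$ and $\mathbb E$ now refer to the whole group. Let $\nu$ be the observed exit date, so that $\mathbb P_d=\mathbb P[\,\cdot\mid\nu>T]$. There is $\delta>0$ with $r_{dT}\ge\delta$ and $p_T\ge\delta$ for all $T$. By (3), there is a fixed $t_0$ such that
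$$r_{dT}(p_{t-1}-p_t)\le\pi_{1-d,t},\quad\text{with equality for }t_0\le t\le T.\tag{A.3}$$
In Case II, any $t_0$ with $r_{0,t_0-1}\le r_{1\infty}$ works.

Every density under consideration is at most $1/\delta$, so $|\mathbb E_d[w\eta_T]|\le\delta^{-2}\mathbb E|\eta_T|$. Replacing $\Delta Y$ by $X_T$ thus changes all lengths by $O(1)$, and we do so. Note that $\ell_T=\sum_d(UB_d-LB_d)$, and that $UB_d-LB_d\ge\mathbb E_d[(w-1)X_T]$ for every $w\in\mathcal W(p)$.

For fixed $s$, the central limit theorem holds conditionally on $\{\nu>s\}$, since later shocks are independent of that event. Also $\mathbb P[s<\nu<\infty]\to0$ as $s\to\infty$. Hence $X_T/\sqrt T$ given $\{\nu>T\}$, and $(X_n,X_{2n})/\sqrt n$ given $\{\nu>2n\}$, have their usual Gaussian limits. Their second moments are bounded, so they are uniformly integrable.

In particular, the two-period length for the group, divided by $\sqrt T$, converges. The limit is positive when $\lim_Tp_{dT}<1$, which holds for at least one group.

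*Step 2: upper bounds.* Let $w=A_T/p_T$ with $A\in\mathcal A(p)$. Write $A_t=a_t(H_t)$, with versions $a_t\in[0,1]$ that are nonincreasing in $t$ along every path. Evaluate them on the latent outcomes of the whole group. With $U$ an independent uniform, let $\nu'$ be the first $t\le T$ with $U>a_t(H_t)$, and $\infty$ if there is none.

Put $\omega=\min\{\nu,\nu'\}$. By Assumption 6 and optional stopping,
$$r_{dT}\,p_T\,\mathbb E_d[wX_T]=\mathbb E[X_T;\omega>T]=-\mathbb E[X_\omega;\omega\le T].\tag{A.4}$$
Moreover,
$$|X_\omega|\mathbf 1\{\omega\le T\}\le X^*_\nu\mathbf 1\{\nu\le T\}+X^*_{\nu'}\mathbf 1\{\nu'\le T<\nu\}.$$
Here $\mathbb P[\nu=t]=\pi_{dt}$, and $\mathbb P[\nu'=t,\nu>T]\le\pi_{1-d,t}$ by (A.3). Lemma A.1 bounds (A.4) in absolute value by $C(1+M_T)$. This proves (b). Taking $\nu'$ to be the true counterfactual exit date proves Remark 3 in the same way.

Next, $\mathbb P[s<\omega\le T]\le Q_s:=\sum_{t>s}(\pi_{0t}+\pi_{1t})$. Doob's inequality and Cauchy–Schwarz bound (A.4) in absolute value by $2\sigma\sqrt s+2\sigma\sqrt{TQ_s}$. Divide by $\sqrt T$, let $T\to\infty$, and then let $s\to\infty$. This completes (a).

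*Step 3: a family of admissible densities.* Let $g_t$ be $\mathcal F_t$-measurable, with $\mathbb E_d[g_t]=0$ and $g_t\le e_t$ for constants $e_t$. Suppose that
$$\sum_tg_t\ge-1,\qquad\sum_{s>t}e_s\le p_t-p_T\quad\text{for all }t\ge0.$$
Then $w=1+\sum_tg_t$ belongs to $\mathcal W(p)$. Indeed, $w^{(t)}\le1+\sum_{s\le t}g_s+p_t-p_T$, and the right side has mean $1+p_t-p_T\le p_t/p_T$.

*Step 4: part (c).* We may take $\beta\le1/2$. For dyadic $n\le T$, define the event
$$E_n=\{X_n\le-\tfrac\sigma2\sqrt{\beta n\log n}\}.$$
By Chebyshev's inequality, $\mathbb P[\nu>n/2,\ X_{n/2}\le\sigma\sqrt{n/\delta}]\ge\delta/2$. By the Berry–Esseen theorem, for large $n$,
$$\mathbb P\big[X_n-X_{n/2}\le-\sigma\sqrt{\beta(n/2)\log n}\big]\ge\Phi(-\sqrt{\beta\log n})-Cn^{-1/2}\ge n^{-2\beta/3}.$$
These two events are independent, and for large $n$ their intersection lies in $E_n$. Since $\mathbb P[n/2<\nu<\infty]\le Cn^{-\beta}$, for large $n$ and uniformly in $T\ge n$,
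$$\mathbb P_d[E_n]\ge\tfrac\delta2n^{-2\beta/3}-Cn^{-\beta}\ge n^{-3\beta/4}.$$

For dyadic $n$ with $n_0\le n\le T$, define
$$e_n=p_{n-1}-p_{\min\{2n-1,T\}},\qquad g_n=e_n\big(1-\mathbf 1_{E_n}/\mathbb P_d[E_n]\big),$$
and set $g_t=e_t=0$ at other dates. By (A.3), $e_n\le Cn^{-\beta}$, so $\sup|g_n|\le Cn^{-\beta/4}$. Given $\epsilon\in(0,1)$, choose a large dyadic $n_0\ge t_0$, independent of $T$, with $\sum_n\sup|g_n|\le\epsilon$. By Step 3, $w=1+\sum_ng_n\in\mathcal W(p)$.

Now split $X_T=X_n+(X_T-X_n)$ in each term. Since $|\mathbb E_d[X_n]|\le\sigma\sqrt n/\delta$,
$$\mathbb E_d[g_nX_n]=e_n\big(\mathbb E_d[X_n]-\mathbb E_d[X_n\mid E_n]\big)\ge\tfrac\sigma4e_n\sqrt{\beta n\log n}$$
for large $n_0$. By (A.3), these terms sum to at least $c_1M_{1-d,T}-C$, where $c_1=\sigma\sqrt\beta/8$.

For the other part, optional stopping gives
$$\mathbb E[g_n(X_T-X_n);\nu>T]=-\mathbb E[g_n(X_\nu-X_n);n<\nu\le T].$$
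Lemma A.1 then gives
$$\sum_n\big|\mathbb E_d[g_n(X_T-X_n)]\big|\le\frac{2\epsilon}\delta\,\mathbb E[X_\nu^*;\nu\le T]\le\epsilon C_1(1+M_{dT}),$$
where $C_1$ does not depend on $\epsilon$. Therefore
$$UB_d-LB_d\ge c_1M_{1-d,T}-\epsilon C_1M_{dT}-C.$$
In Case I, add these inequalities over the two groups and take $\epsilon$ small. In Case II, take $d=1$ and use $M_{1\infty}<\infty$. This proves (c).

*Step 5: part (d).* Sufficiency follows from (b). Conversely, suppose $\ell_T$ is bounded. At horizon $T=2n$, apply Step 3 with the single term
$$g_n=(p_n-p_{2n})\big(\mathbf 1\{X_n>0\}-\mathbb P_d[X_n>0]\big).$$
By Step 1, the covariance of $\mathbf 1\{X_n>0\}$ and $X_{2n}$ under $\mathbb P_d$ is asymptotic to $\sigma\sqrt{n/(2\pi)}$. With (A.3), for large $n$,
$$\ell_{2n}\ge c\sqrt n\,(r_{1-d,n}-r_{1-d,2n}).$$
Summing over dyadic $n$ gives $r_{1-d,t}-r_{1-d,\infty}=O(t^{-1/2})$.

In Case I this holds for both groups. In Case II it holds for the controls, and $M_{1\infty}<\infty$ implies it for the treated. Part (c) now applies with $\beta=1/2$ and gives $M_\infty<\infty$.

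*Step 6: part (e).* Take $a\in(2,3)$ and symmetric shocks with $\mathbb P[|\xi|>x]=x^{-a}$ for $x\ge1$. All moments of order below $a$ are finite. Let $\eta=0$ and let there be no treated attrition. Let controls exit independently of outcomes, only at dates $n=2^j$ with $j\ge1$, and with $\pi_{0n}=n^{-1/2}j^{-2}/8$. Then $M_\infty<\infty$, and $p_{1t}=r_{0t}$ in both cases.

Set $x=(n/(8\pi_{0n}))^{1/a}$. Lévy's inequality for symmetric summands gives
$$4\,\mathbb P[X_n<-x]\ge\mathbb P[\max_{i\le n}|\xi_i|>x]\ge1-e^{-8\pi_{0n}}\ge4\pi_{0n}.$$
At horizon $T=n$, Step 3 therefore applies to $g_n=\pi_{0n}(1-\mathbf 1\{X_n<-x\}/\mathbb P[X_n<-x])$. Hence
$$\ell_n\ge\pi_{0n}x\ge c\,n^{(3-a)/(2a)}j^{-2}\to\infty.\qquad∎$$

### A.6 Proof of Proposition 1

The $\hat p_t$ are asymptotically linear, being locally smooth functions of sample means. If $p_t=p_{t-1}$, then either the opposite group has no exits at $t$, or, in Case II, $r_{0t}>r_{1T}$. In both situations nothing is trimmed at $t$ with probability tending to one, so we omit these dates. At the remaining dates, $q_t$ is finite and unique.

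Let $\mathbb P_n$ be the empirical law of the group's completers and $\mathbb P$ its population counterpart. Put $f_t(q)=\mathbf 1\{I_s>q_s\text{ for all }s\le t\}$. The thresholds satisfy $\mathbb P_nf_t(\hat q)=\hat p_t+O_p(1/n)$.

Orthant indicators and their products with $I_T$ form Donsker classes, and they are $L^2$-continuous in $q$. Uniform convergence, strict monotonicity in $q_t$ and induction on $t$ give $\hat q\to q$ in probability. Asymptotic equicontinuity then yields
$$\mathbb Pf_t(\hat q)-\mathbb Pf_t(q)=(\hat p_t-p_t)-(\mathbb P_n-\mathbb P)f_t(q)+o_p(n^{-1/2}).$$
By the density condition, $\mathbb Pf_t(q)$ and $\mathbb P[I_Tf_T(q)]$ are continuously differentiable in $q$. The Jacobian of the first collection is triangular with negative diagonal, so $\hat q$ is asymptotically linear. The same expansion applies to $\mathbb P_n[I_Tf_T(\hat q)]$. The delta method and the multivariate central limit theorem, applied to both tails and both groups, complete the proof. ∎
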